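# Stable Transformers Are Universally Consistent Exactly Below Depth √n

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghosh, Bose and Das introduced a Transformer on the Poincaré ball and stated sufficient conditions for the universal consistency of truncated least squares. We give conditions that are necessary and sufficient. Consider networks of depth at most $L_n$, with bounded weights and hidden states that are bounded on average, trained on $n$ sequences and truncated at a level $M_n\le L_n$. All least-squares rules are strongly universally consistent if and only if $M_n\to\infty$ and $M_nL_n=o(\sqrt n)$. If $L_n\ne o(\sqrt n)$, a single distribution defeats every least-squares rule, and this remains true under any finite bound on the weights. The results hold for every curvature, including zero, for the tangent and the geodesic loss, and for sequences of random, unbounded length. One attention head and one hidden neuron per block suffice. We also give sufficient conditions for unrestricted weights, and show that penalizing the depth attains the minimax rate adaptively, with no logarithmic factor.

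## I. Introduction

The Transformer [2] maps sequences to sequences by alternating two kinds of residual layer.

***Attention Mechanism.*** An attention layer adds to each token a softmax-weighted average of all tokens. Its weights do not depend on their number, so one network acts on sequences of every length.

***Feed-Forward Mechanism.*** A feed-forward layer applies the same ReLU network to each token. When all widths are fixed, capacity comes from depth. Yun et al. [3] proved that increasing the depth is enough for universal approximation.

Approximation does not imply that a network fitted to data approaches the best predictor. Ghosh, Bose and Das [1] studied this question for their Hyperbolic Transformer (HyT), whose residual connections are Möbius additions. Their main theorem asserts strong universal consistency, under three growth conditions, for blocks with two heads of size one and four hidden neurons.

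That theorem leaves the problem open. Its third condition cannot be met, and its estimator ranges over all depths, where minimizers can be inconsistent (Remark 2). Its approximation argument also treats a HyT as a Euclidean Transformer in logarithmic coordinates, although the logarithm does not turn Möbius addition into ordinary addition. We keep the architecture of [1] and use none of its results.

***Our Contributions***

- We characterize universal consistency for stable networks (Theorem 1). Below depth $\sqrt n$ every least-squares rule succeeds after suitable truncation. Otherwise none does, so no choice among the minimizers can make overfitting harmless. The threshold does not depend on the curvature or on the sequence lengths.
- We prove consistency without stability (Theorem 2). This covers unrestricted weights, and it locates the threshold for ordinary Transformers with exponentially large weights up to a logarithm.
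- We prove that one estimator attains the exact minimax rate for every smoothness and intrinsic dimension (Theorem 3), including for conditional Fréchet means.

## II. Related Works

**Consistency of Neural Estimators.** Sufficient conditions are classical for shallow networks [4], [5]. Lin et al. [6] obtained them for deep convolutional networks, and [1] follows their scheme. Our sufficiency proof uses the same truncation idea. Mücke and Steinwart [7] constructed both consistent and inconsistent interpolating ReLU networks. Theorem 1(b) shows that, for HyT, a deterministic bound on the parameters removes the consistent ones.

**Rates and Capacity.** Lai and Sun [8] proved the Hölder rate for Euclidean Transformers of growing width, up to a factor $\log^2 n$. Related results appear in [9], [10]. Furuya, de Hoop and Peyré [11] give generalization bounds that are uniform in the context length, and length-independent covers also appear in [12]. For fully connected ReLU networks, Ou and Bölcskei [13] and Nagler [14] removed logarithmic factors from regression rates, and Nagler and Langer [15] treated low intrinsic dimension. VC bounds for Transformers are given in [16] for hard attention and in [17] for softmax attention. We know of no earlier necessary and sufficient condition for the universal consistency of Transformers.

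**Networks as Computing Devices.** Our constructions use several known ideas: one-neuron residual blocks [18], stacks stored as Cantor expansions [19], [20], bit extraction and square-root memorization [21]–[23], the coding of smooth functions by corrections of Taylor coefficients [22], [24], and succinct trees [25]. To pass to the ball we use Koenigs' linearization of a contraction.

## III. Preliminaries

**Poincaré Ball.** For $c>0$, the ball $\{x\in\mathbb R^d:c|x|^2<1\}$ carries the operations
$$x\oplus_c y=\frac{(1+2c\langle x,y\rangle+c|y|^2)x+(1-c|x|^2)y}{1+2c\langle x,y\rangle+c^2|x|^2|y|^2},\qquad \exp_0^c(v)=\frac{\tanh(\sqrt c|v|)}{\sqrt c|v|}\,v .$$
We identify the ball with $\mathbb R^d$ through $\log_0^c=(\exp_0^c)^{-1}$. Möbius addition becomes
$$z\dotplus v=\log_0^c(\exp_0^cz\oplus_c\exp_0^cv).$$
For $c=0$ we put $z\dotplus v=z+v$. We use three facts.

- **(G1)** The operation $\dotplus$ is real analytic and equals $+$ on collinear vectors. Hence $|z\dotplus v-z-v|\le C|z||v|$ when $|z|,|v|\le1$.
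- **(G2)** We have $\big||z\dotplus v|-|v|\big|\le|z|$, and $z\mapsto z\dotplus v$ is an analytic diffeomorphism of $\mathbb R^d$.
- **(G3)** The derivative of $\dotplus$ at $(z,v)$ has norm at most $e^{C(1+|z|+|v|)}$.

The first two are standard [26]. For (G3), note that $\exp_0^c$ is 1-Lipschitz and that the denominator of $\oplus_c$ is at least $e^{-4\sqrt c|z|}$. Moreover, the derivative of $\log_0^c$ at $\exp_0^cw$ has norm $\cosh^2(\sqrt c|w|)$, and here $|w|\le|z|+|v|$.

**Losses and Truncation.** Throughout, $\delta(z,y)$ is either the tangent distance $|z-y|$ used in [1], or $|(-z)\dotplus y|$, which is half the geodesic distance. In both cases
$$\delta(z,0)=|z|,\qquad |z-y|\le\delta(z,y)\le e^{C(1+|z|+|y|)}|z-y|. \tag{1}$$
The truncation $\pi_Mz=Mz/\max(M,|z|)$ is the nearest-point projection onto a ball. It is 1-Lipschitz for both metrics, by nonpositive curvature [27], and $\delta(z,\pi_Mz)=(|z|-M)_+$.

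For $d\times t$ matrices, $\dotplus$ and $\pi_M$ act on columns, $|Z|$ is the largest column norm, and
$$\Delta(Z,Y)=\Big(\frac1t\sum_{j=1}^t\delta(Z_j,Y_j)^2\Big)^{1/2}.$$

## IV. The Architecture

Fix $c\ge0$, $d\ge2$, $h,s,r\ge1$, $R\ge1$, $B\ge2$, and a nonempty set $\mathbb T\subseteq\mathbb N$ of permitted lengths. The input space is
$$\mathcal X=\bigsqcup_{t\in\mathbb T}\mathcal X_t,\qquad \mathcal X_t=\{X\in\mathbb R^{d\times t}:|X|\le R\}.$$
The setting of [1] has a single length and $(h,s,r)=(2,1,4)$. We allow $\mathbb T=\mathbb N$ and $(h,s,r)=(1,1,1)$. Constants $C$ may depend on the fixed quantities and may change from line to line.

A HyT block maps $Z$ to $Z''$, where
$$Z'=Z\dotplus\sum_{i=1}^hU_f^iU_v^iZ\,\sigma\big((U_k^iZ)^\top U_q^iZ\big),$$
$$Z''=\big(Z'\dotplus U_2\,\mathrm{ReLU}(U_1Z'+l_1\mathbf 1^\top)\big)\dotplus l_2\mathbf 1^\top .$$
Here $\sigma$ is the columnwise softmax, the heads have size $s$, and $U_1$ has $r$ rows. The bias $l_1\in\mathbb R^r$ is placed inside the ReLU, as its dimension requires. A network with $\ell\ge0$ blocks starts from $Z_0=X\dotplus(E_1,\dots,E_t)$, with learned positional vectors $E_j$. It computes $Z_1,\dots,Z_\ell$ and returns $f(X)=Z_\ell$.

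We consider three classes, indexed by integers $L\ge R$.

- $\mathcal T_L$ consists of the networks with at most $L$ blocks and $E_j=0$ for $j>L$. The weights are arbitrary.
- $\mathcal T_{L,b}\subset\mathcal T_L$ consists of those with all parameters in $[-b,b]$.
- The *stable* class $\mathcal S_L\subset\mathcal T_L$ consists of those with block weights in $[-B,B]$ and
$$\sum_{k=0}^{\ell}|Z_k(x)|\le L\qquad\text{for all }x\in\mathcal X. \tag{2}$$

Condition (2) says that the hidden states, averaged over the $L$ available layers, stay within a fixed distance of the origin.

## V. Theoretical Analyses

The data are $n$ independent copies of a pair $(X,Y)$ with law $\rho$. Here $X\in\mathcal X$ has law $\mu$, and $Y$ has the same random length as $X$. The risk is $\mathcal E(g)=\mathbb E\,\Delta(g(X),Y)^2$, its empirical version is $\mathcal E_n$, and $\mathcal E^*$ is the infimum of $\mathcal E$ over measurable $g$. We call $\rho$ *admissible* if $\mathcal E(0)<\infty$. Nothing is assumed about the distribution of the length. We write $\|g\|^2=\mathbb E\,\Delta(g(X),0)^2$, which is the same for both losses.

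**Definition 1.** A *least-squares rule* over classes $(\mathcal F_n)$ is a measurable, data-dependent choice of $f_n\in\mathcal F_n$ such that $\mathcal E_n(f_n)-\inf_{\mathcal F_n}\mathcal E_n\to0$ almost surely for every admissible $\rho$. Estimators $g_n$ are *strongly* (*weakly*) *universally consistent* if $\mathcal E(g_n)\to\mathcal E^*$ almost surely (in probability) for every admissible $\rho$.

Exact minimizers are included. Such rules always exist: take the first $1/n$-minimizer in a countable dense set of parameters. Truncation levels $M_n\ge1$ are deterministic. Outputs of $\mathcal S_L$ have norm at most $L$, so the assumption $M_n\le L_n$ below loses nothing.

**Theorem 1.**

**(a)** *Let $1\le M_n\le L_n$. Then $\pi_{M_n}f_n$ is strongly universally consistent for every least-squares rule over $(\mathcal S_{L_n})$ if and only if*
$$M_n\to\infty\qquad\text{and}\qquad M_nL_n/\sqrt n\to0. \tag{3}$$

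**(b)** *Suppose $L_n/\sqrt n\not\to0$. Let $\mathcal F_n=\mathcal S_{L_n}$, or let $\mathcal F_n=\mathcal T_{L_n,b_n}$ with arbitrary finite $b_n\ge2$. There is a distribution with bounded labels under which $\mathcal E(\pi_{M_n}f_n)$ fails to converge to $\mathcal E^*$ in probability, for every least-squares rule and all levels $M_n\in[1,\infty]$.*

**(c)** *For the classes $(\mathcal S_{L_n})$, the following are equivalent:*

1. *For some levels, some truncated least-squares rule is weakly universally consistent.*
2. *For some levels, every truncated least-squares rule is strongly universally consistent.*
3. *$L_n\to\infty$ and $L_n=o(\sqrt n)$.*

**Theorem 2.** *Let $\mathbb T=\{t\}$ and $M_n,L_n\to\infty$. Then $\pi_{M_n}f_n$ is strongly universally consistent for every least-squares rule over $(\mathcal F_n)$ in each of these cases:*

- *(i) $\mathcal F_n=\mathcal T_{L_n}$ and $M_n^2L_n^4\log n=o(n)$;*
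- *(ii) $c=0$, $\mathcal F_n=\mathcal T_{L_n,e^n}$ and $M_n^2L_n^2\log^2n=o(n)$.*

Rates require regularity. Call a pair $(g,\mu)$ *$(T,\beta,d_*,K)$-smooth*, for $\beta,d_*,K>0$, if two conditions hold for each permitted $t\le T$:

- On $\mathcal X_t$, the function $g$ agrees $\mu$-almost everywhere with a function on $\mathbb R^{d\times t}$ of $\beta$-Hölder norm at most $K$.
- For every $\epsilon\in(0,1]$, the support of $\mu$ in $\mathcal X_t$ is covered by $K\epsilon^{-d_*}$ balls of radius $\epsilon$.

Let the $j$th column of $f_\rho(x)$ minimize $z\mapsto\mathbb E[\delta(z,Y_j)^2\mid X=x]$. It is the conditional mean or the conditional Fréchet mean, according to the loss.

**Theorem 3.** *For each $M\ge1$ there is $\zeta>0$ with the following property. Let $(\hat L,\hat f)$ minimize, up to $1/n$,*
$$\mathcal E_n(\pi_Mf)+\zeta\,\frac{L(L+\log n)}n\qquad\text{over }L\ge R,\ f\in\mathcal S_L .$$
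*Suppose that $|Y|\le M$, the length is at most $T$, and $(f_\rho,\mu)$ is $(T,\beta,d_*,K)$-smooth. Then*
$$\mathbb E\,\mathcal E(\pi_M\hat f)-\mathcal E^*\le C(M,T,\beta,d_*,K)\;n^{-2\beta/(2\beta+d_*)} .$$

The estimator does not know $T,\beta,d_*$ or $K$. For integer $d_*\le dt$, with $t\le T$ a permitted length, the rate is minimax optimal. To see this, take inputs on a $d_*$-dimensional cube and binary labels on one axis, and apply Stone's lower bound [28].

**Remark 1 (Meaning of the conditions).** In the ball, $\pi_M$ truncates at radius $\tanh(\sqrt cM)/\sqrt c$. Thus $M_n\to\infty$ corresponds to the first condition of [1]. A stable network stores of order $L^2$ bits. With them it can move its output by $M$ on a set of measure about $L^2/n$ that avoids the sample. This costs $M^2L^2/n$ in risk, which explains (3).

**Remark 2 (The statement in [1]).** In the notation of [1], where $t$ is both sample size and length, $\log Q$ grows at least linearly in $t$. The third condition there, $dP\log Q/t^{1-2\theta d}\to0$, therefore never holds for $d\ge2$.

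A depth restriction is also needed. Let every token equal $Ue_1$, with $U$ uniform on $[0,1]$, and let $Y=0$. Dirichlet's theorem gives an integer $q\ge1$ with $\operatorname{dist}(qU_i,\mathbb Z)\le\frac1{10}$ for all $i\le n$. The function $(\operatorname{dist}(qu,\mathbb Z)-\frac1{10})_+$ is a composition of scalings, shifts, folds and a ReLU. By (G1), a HyT computes it exactly on the first axis. It has zero empirical risk, and its risk is a positive constant.

### A. Capacity Estimates

**Lemma 1.** *For $0<\epsilon\le1$, the class $\mathcal S_L$ has an $\epsilon$-net for the metric $\sup_x\Delta(f(x),f'(x))$ whose cardinality has logarithm at most $CL(L+\log(1/\epsilon))$. The constant does not depend on $\mathbb T$.*

*Proof.* Softmax is 2-Lipschitz from $\ell^\infty$ to $\ell^1$, and attention forms convex combinations. Suppose $|Z|\le A$ and the weights lie in $[-B,B]$. Then all arguments of $\dotplus$ in a block have norm at most $C(1+A)$. By (G3), the block is $e^{C(1+A)}$-Lipschitz jointly in $Z$ and its weights, for every $t$.

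Taking $x=0$ in (2) gives $|E_j|\le L$ for each position that occurs. Consider two networks in $\mathcal S_L$ with the same number of blocks, whose parameters differ by at most $\eta$. Denote their states by $Z_k$ and $\bar Z_k$. Then $|Z_0-\bar Z_0|\le e^{CL}\eta$ and
$$|Z_k-\bar Z_k|\le e^{C(1+|Z_{k-1}|+|\bar Z_{k-1}|)}\big(|Z_{k-1}-\bar Z_{k-1}|+\eta\big).$$
By (2) and (1), their outputs are within $\Delta$-distance $e^{CL}\eta$.

There are at most $CL$ parameters, each bounded by $\max(B,L)$. For each number of blocks, divide the parameter box into cubes of side $\epsilon e^{-CL}$. Choose one stable network from each cube that contains one. ∎

For the next lemma we use two published bounds on families of sets with $W$ real parameters.

- Suppose membership is decided by the sign of a Pfaffian function on the whole space, with chain length $q$ and degrees at most $\chi$. Then the VC dimension is $O(W^2q^2+Wq\log(2W\chi))$ [29].
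- Suppose membership is a Boolean combination of $N$ polynomial inequalities of degree at most $\chi$. Then the VC dimension is at most $2W\log_2(8e\chi N)$ [30].

By the *loss* of $f$ we mean the function $(x,y)\mapsto\Delta(\pi_Mf(x),y)^2$.

**Lemma 2.** *Let $\mathbb T=\{t\}$ and $M\ge1$.*

- *(i) The losses of $\mathcal T_L$ have pseudo-dimension at most $CL^4$.*
- *(ii) Let $c=0$, $n\ge2$ and $L\le n$. There is a class that approximates each member of $\mathcal T_{L,e^n}$ uniformly on $\mathcal X$ within $e^{Cn^3}2^{-n^4}$, and whose losses have pseudo-dimension at most $CL^2\log n$.*

*Proof.* Zero blocks act as the identity, so we may assume exactly $L$ blocks and $W=O(L)$.

(i) For $0<\eta<1$, smooth the loss as follows. Replace $x_+$ by $(x+\sqrt{x^2+\eta^2})/2$, including in $\max(M,x)=M+(x-M)_+$. Inside $\log_0^c$, replace $\sqrt c|y|$ by $(\eta^2+(1-\eta^2)c|y|^2)^{1/2}\in(0,1)$. Replace every other norm $|v|$ by $(|v|^2+\eta^2)^{1/2}$.

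The smoothed loss is defined everywhere. It is built from $O(L)$ sums, products, exponentials, and reciprocals, roots and logarithms of positive quantities. Each operation adds $O(1)$ functions to a Pfaffian chain and $O(1)$ to its degrees. By [29], the smoothed losses have pseudo-dimension $O(L^4)$, uniformly in $\eta$.

A pseudo-shattering by the original losses involves finitely many inequalities. Raising the thresholds slightly makes them all strict. The smoothed losses converge pointwise, so the shattering persists for small $\eta$.

(ii) Put $m=n^4$ and $p_m(u)=\sum_{k\le m}u^k/k!$. For $u\ge0$ we have $0\le1/p_m(u)-e^{-u}\le2^{-m}$ [31]. In each softmax, subtract the largest logit and replace $e^{-u}$ by $1/p_m(u)$ before normalizing. The attention weights remain probability vectors and change by $O(2^{-m})$.

In both networks the states are bounded by $e^{Cn^2}$, and on this range an exact block is $e^{Cn^2}$-Lipschitz. So the output changes by at most $e^{Cn^3}2^{-m}$.

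There are $2^{O(L)}$ choices of ReLU signs and largest logits. For each choice, all states of the modified network are rational functions of degree at most $(Cm)^L$. Comparing the loss with a threshold is a fixed semialgebraic condition on the output, $y$, $M$ and the threshold. Hence [30] applies with $N=2^{O(L)}$ and $\log\chi=O(L\log n)$. ∎

### B. Finite Sample Error Bound

Put $\mathcal E^M(f)=\mathbb E\,\Delta(\pi_Mf(X),\pi_MY)^2$, with empirical version $\mathcal E_n^M(f)$.

**Lemma 3.** *Assume (3) with $M_n\le L_n$ and $\mathcal F_n=\mathcal S_{L_n}$, or assume either case of Theorem 2. For each $\epsilon>0$, almost surely for all large $n$,*
$$\sqrt{\mathcal E^{M_n}(f)}\le(1+\epsilon)\sqrt{\mathcal E_n^{M_n}(f)}+\epsilon\qquad\text{for all }f\in\mathcal F_n .$$

*Proof.* Write $M=M_n$ and $L=L_n$. The truncated loss lies in $[0,4M^2]$. For fixed $f$, the lower-tail Chernoff bound gives
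$$\mathbb P\big(\mathcal E_n^M(f)\le\mathcal E^M(f)-x\big)\le\exp\Big(-\frac{nx^2}{8M^2\mathcal E^M(f)}\Big).$$
Take $x=\eta\sqrt{\mathcal E^M(f)}$ with $\eta=\epsilon/3$. It follows that $\sqrt{\mathcal E^M(f)}>\sqrt{\mathcal E_n^M(f)}+\eta$ has probability at most $e^{-n\eta^2/(8M^2)}$.

For $\mathcal S_L$, apply this to the $\eta$-net of Lemma 1. Since $L^2=o(n/M^2)$ and $M^2\le ML=o(\sqrt n)$, the union bound is eventually below $e^{-\sqrt n}$. Passing from the net to the class costs $2\eta$, and Borel–Cantelli finishes this case.

For Theorem 2 we use the following bound [32]. Let a class of $[0,1]$-valued functions have pseudo-dimension $V$, let $0<\alpha,\nu\le\frac14$, and suppose
$$n\ge C\alpha^{-2}\nu^{-1}\big(V\log(1/\nu)+\log(1/p)\big).$$
Then, with probability at least $1-p$, every member satisfies $|\mathbb Eg-\mathbb E_ng|\le\alpha(\mathbb Eg+\mathbb E_ng+\nu)$.

Apply this to the losses of Lemma 2, with labels $\pi_MY$, divided by $4M^2$. Take $\nu=1/(4M^2)$, $p=n^{-2}$ and a small fixed $\alpha$. In both cases $M^2V\log n=o(n)$, so the size condition eventually holds. In case (ii), the uniform approximation error tends to zero. Borel–Cantelli again applies. ∎

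### C. Hyperbolic Transformers as Approximators and Memorizers

We first construct Euclidean networks and then transfer them to the ball. A *program* is a sequence of steps, each of one of the forms
$$z_j\mapsto z_j+u\,(w^\top z_j+b)_++l,\qquad\qquad z_j\mapsto z_j+u\cdot\frac1t\sum_{k=1}^tw^\top z_k,$$
where $z_1,\dots,z_t$ are the tokens and all coefficients lie in $[-2,2]$. Each step is a Euclidean block with $(h,s,r)=(1,1,1)$; the second uses zero keys. Any further heads and neurons are set to zero. We call the coordinates $z^1,\dots,z^d$ of a token its *registers*.

**Basic Operations.** For $\lambda\in[0,2]$, adding $(\lambda-1)(z^i)_+$ and then $-(\lambda-1)(-z^i)_+$ to register $i$ multiplies it by $\lambda$. Scaling by any $\lambda\ge0$ thus takes $O(\log(2+\lambda))$ steps. Clamping a register to $[0,1]$ takes two steps.

Let $\varphi(x)=a_0+\sum_{\nu=1}^ma_\nu(x-b_\nu)_+$, with all coefficients bounded by $A\ge2$. For $k\ne i$, the *shear* $z^i\leftarrow z^i+\varphi(z^k)$ takes $O(m+\log A)$ steps. Indeed, divide $z^i$ by $A^2$, add $a_0/A^2$ and the terms $(a_\nu/A)(z^k/A-b_\nu/A)_+$, and multiply back.

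Encode a binary word $w$ by $\langle w\rangle=\sum_k2w_k3^{-k}$. A register holds $w$ *on top of* $v\in[0,1]$ if its value is $\langle w\rangle+3^{-|w|}v$. When $v=0$ we simply say that it holds $w$. Two operations are available.

- *Push.* Distinct words of length $q$ occupy intervals separated by at least $3^{-q}$. So one scaling and one shear place any word-valued function of the top $q$ bits of one register on top of another register. This takes $O(2^q)$ steps, whatever the fixed length of the pushed word.
- *Pop.* Multiply by 3, apply $x\mapsto x-\frac32(x-2)_+$, and then apply $x\mapsto x-2(\frac32x-2)_+$. This sends both $v/3$ and $(2+v)/3$ to $v$, for $v\in[0,1]$.

Registers 1 and 2 now form a tape. Register 1 holds the part to the right of the head, and register 2 holds the reversed left part. In $O(1)$ steps we can move the head, or replace the next at most three symbols by a prescribed function of them of length at most three. All head movements below are independent of the data.

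A *table circuit* is a Boolean circuit with binary gates that may also use lookups $\{0,1\}^q\to\{0,1\}^\omega$. Such a lookup has *volume* $2^q\omega$. The *size* counts gates, inputs, outputs, and the address and result bits of all lookups.

**Lemma 4.** *A table circuit of size $S$ with lookup volumes $N_i$ can be evaluated on the word in register 1 in $O(S^2+\sum_i\sqrt{N_i})$ steps, when register 2 is initially zero. At the end, register 1 holds the output and register 2 is zero.*

*Proof.* Keep all computed bits on the tape. Copying a bit to the front takes time linear in the tape length, so the gates cost $O(S^2)$ in total.

Consider a lookup of volume $N=2^q\omega$. Let $m$ be the largest integer with $2^m\le\sqrt{2^q/\omega}$, or $m=0$ if $\omega>2^q$. Then $2^{q-m}\le2\sqrt N$ and $2^m\omega\le\sqrt N+\omega$.

Copy the first $q-m$ address bits to the front. With one push, write down all $2^m$ entries having this prefix, and delete the copies. Order the pushed bits so that, in each of the following $m$ rounds, adjacent pairs differ only in the next address bit.

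In each round, copy that address bit $\tau$ to the front. Sweep it through the pushed block using the replacement $(\tau,u_0,u_1)\mapsto(u_\tau,\tau)$, and then delete it. A round costs $O(S+\text{block length})$ and halves the block. After $m$ rounds the required entry remains, at total cost $O(\sqrt N+\omega+qS)$.

Summing over the lookups gives the bound. Finally copy the outputs to the front and delete the rest. ∎

For $J\ge2$, call $u\in[0,1)$ *$J$-regular* if $\operatorname{dist}(u,2^{-J}\mathbb Z)\ge4^{-J}$.

**Lemma 5.** *Programs can perform the following tasks. Registers that are not mentioned are zero.*

- *Reading, in $O(J^2)$ steps: a token with $J$-regular coordinates is replaced by the word, in register 1, of the first $J$ binary digits of each coordinate.*
- *Writing, in $O(J)$ steps: a word of $dJ$ digits in register 1 is replaced by the corresponding point of $[0,1)^d$.*
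- *Gathering, in $O_T(1)$ steps: suppose $t\le T$ and token $j$ holds $(j,w_j)$ in register 1, where all $w_j$ have a prescribed length $q$. Then it is made to hold $(t,j,w_j,w_1,\dots,w_t)$. Here $t$ and $j$ are written with codes of fixed length, and one program serves all $t\le T$.*

*Proof.* *Reading.* Let $\varphi$ be the ramp rising from 0 to 1 on $[\frac12-4^{-J},\frac12]$, and $\psi$ the ramp on $[\frac13,\frac23]$. For a source register $u$ and a destination register $v\in[0,1]$, perform
$$v\leftarrow v/3+\tfrac23\varphi(u),\qquad u\leftarrow2u-\psi(v).$$
This moves the leading binary digit of $u$ on top of $v$, in $O(J)$ steps. Regularity keeps $u$ off the slope of $\varphi$ for $J$ repetitions.

First use source 1 and destination 2. Set register 1 to zero and move the $J$ bits back to it by pushes and pops. This restores register 2. Then use the sources $2,\dots,d$ with destination 1, setting each source to zero afterwards.

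*Writing.* Arrange the digits in the order in which they are used, least significant first. For $i=2,\dots,d$, repeat $J$ times the update $z^i\leftarrow(z^i+\text{top bit of }z^1)/2$, followed by a pop. Move the remaining $J$ bits on top of register 2. Convert them into register 1 in the same way. The pops restore register 2.

*Gathering.* A shear sets $z^2=\mathbf 1\{j=1\}$, and an attention step adds the mean $1/t$ to it. The result lies in a fixed finite set and determines $t$. Push the code of $t$ on register 1 and reset $z^2$.

Now $z^1=\langle t,j\rangle+3^{-p}\langle w_j\rangle$, where $p$ is the total code length. The function $t\,3^{-jq}(z^1-\langle t,j\rangle)$ is affine on each of the $O_T(1)$ separated intervals indexed by $(t,j)$. A shear therefore writes it into $z^2$. An attention step adds its mean, $\sum_k3^{-p-kq}\langle w_k\rangle$, to $z^1$. Reset $z^2$. ∎

The next lemma runs a program very close to the origin, where curvature is negligible. Contraction and expansion distort the ball, but the distortions converge to fixed analytic maps.

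**Lemma 6.** *Let $\varrho\ge1$ and $\mathcal B=\{z:|z|\le2\varrho\}$. There are a constant $C$ and analytic maps $\Phi,\Theta:\mathcal B\to\mathbb R^d$ with the following properties. Both maps are the identity on the first axis, and $\|\mathrm D\Phi-I\|,\|\mathrm D\Theta-I\|\le\frac12$.*

*Suppose $|x\dotplus E|\le\varrho$ on $\mathcal X$. Let $P$ be a program of at most $m\ge1$ steps whose outputs always satisfy $|P(Z)|\le\varrho/2$. Then some HyT $f$ with positional vectors $E$, at most $Cm$ blocks and block weights in $[-2,2]$ satisfies, for all $x\in\mathcal X$,*
$$\big|f(x)-\Theta^{-1}\big(P(\Phi(x\dotplus E))\big)\big|\le2^{-m},\qquad\sum_k|Z_k(x)|\le C .$$

The derivative bound makes $\Theta^{-1}$ well defined and 2-Lipschitz on the ball of radius $\varrho$.

*Proof.* *Step 1: approximate scaling.* For small $|\epsilon|$ and $|z|\le3\varrho$, put $g_i(z)=z\dotplus\epsilon z^ie_i$. Since $|g_i(z)-z|\le C|\epsilon||z^i|$, this map preserves the sign of $z^i$. It is therefore computed exactly by two blocks, with updates $\epsilon(z^i)_+e_i$ and $-\epsilon(-z^i)_+e_i$.

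Let $G_\epsilon=g_d\circ\dots\circ g_1$. It is analytic in $(\epsilon,z)$, and $G_0$ is the identity. By (G1),
$$\partial_\epsilon G_\epsilon(z)\big|_{\epsilon=0}=\mathrm D_v(z\dotplus v)\big|_{v=0}\,[z]=z,\qquad G_\epsilon(0)=0,\qquad\mathrm DG_\epsilon(0)=(1+\epsilon)I .$$
So $G_\epsilon(z)=(1+\epsilon)z+\epsilon^2\Psi(\epsilon,z)$, where $\Psi$ is analytic and vanishes to second order at $z=0$.

Take a small $\epsilon>0$. Set $\lambda=1-\epsilon$, $G=G_{-\epsilon}$ and $H=G_{1/\lambda-1}$. The contraction principle gives an analytic inverse $H^{-1}:\mathcal B\to\mathcal B$. Both maps $F\in\{G,H^{-1}\}$ fix the origin and satisfy
$$\|\mathrm DF(z)-\lambda I\|\le C\epsilon^2|z|\qquad\text{on }\mathcal B,$$
with $C$ independent of $\epsilon$.

*Step 2: linearization.* For small $\epsilon$ we get $|F^k(z)|\le(1-\epsilon/2)^k|z|$. Hence $\mathrm D(\lambda^{-k}F^k)$ is a product of matrices $I+O(\epsilon^2(1-\epsilon/2)^j)$, $j<k$. These products converge uniformly and remain within $O(\epsilon)$ of $I$. Fix $\epsilon$ so that this distance is at most $\frac12$.

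Thus $\lambda^{-k}F^k$ converges in $C^1$ to a map $\Phi_F$ with $\Phi_F\circ F=\lambda\Phi_F$. Also $|F^k(z)|\le2\lambda^k|z|$. Summing the differences of consecutive terms gives
$$|\lambda^{-k}F^k-\Phi_F|\le C\lambda^k. \tag{4}$$

Near the origin, $F$ extends holomorphically with $F(z)=\lambda z+O(|z|^2)$. On a small complex ball it contracts by a factor $\lambda'$ with $\lambda'^2<\lambda$, so the sequence converges there too. Hence $\Phi_F$ is analytic near $0$. It is analytic throughout $\mathcal B$ because $\Phi_F=\lambda^{-k}\Phi_F\circ F^k$. On the first axis $F(z)=\lambda z$, so $\Phi_F$ is the identity there. Put $\Phi=\Phi_G$ and $\Theta=\Phi_{H^{-1}}$.

*Step 3: the network.* Let $\gamma=\lambda^k$. Apply $G$ $k$ times, then the steps of $P$ as HyT blocks with their biases $b,l$ multiplied by $\gamma$, and then $H$ $k$ times.

Let $W_i$ be the state of $P$ after $i$ steps on the input $\Phi(x\dotplus E)$. Let $\gamma\widetilde W_i$ be the corresponding HyT state. We have $|W_i|\le C^{i+1}$, and $|\widetilde W_0-W_0|\le C\gamma$ by (4). Euclidean steps are $C$-Lipschitz and commute with the joint scaling of states and biases. So (G1) gives
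$$|\widetilde W_{i+1}-W_{i+1}|\le C|\widetilde W_i-W_i|+\gamma C^{2i+3},$$
as long as the errors are at most 1 and $\gamma C^{m+2}\le1$. Consequently all errors are at most $\gamma C_1^m$, for a constant $C_1$ and $\gamma\le C_1^{-m}$. This holds for every sequence length.

Since $\Theta(z)=z+O(|z|^2)$, we can write $\Theta(\gamma\widetilde W_m)=\gamma w$ with $|w-W_m|\le C\gamma C_1^m$. Choose $k=O(m)$ so that this is at most $2^{-m-1}$. Then $|w|\le\varrho$.

The identity $\Theta\circ H^{-1}=\lambda\Theta$ shows that $j$ applications of $H$ produce $\Theta^{-1}(\lambda^{k-j}w)$. For $j=k$ this is within $2^{-m}$ of $\Theta^{-1}(W_m)$. The state norms in the first and last stages are dominated by geometric series. In the middle stage they sum to at most $m\gamma C^{m+1}$, which is bounded for our choice of $k$. ∎

**Lemma 7 (Approximation).** *Let $(g,\mu)$ be $(T,\beta,d_*,K)$-smooth, and let its Hölder extensions have column norms at most $K_0\ge1$. For all large $L$ there is $f\in\mathcal S_L$ such that*
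$$\sup_{\mathcal X}|f|\le4\sqrt dK_0+1,\qquad\int_{\{t\le T\}}|f-g|^2\,d\mu\le CL^{-4\beta/d_*}.$$
*The constant and the lower bound on $L$ depend on $(g,\mu)$ only through $T,\beta,d_*,K,K_0$.*

*Proof.* Take $E_j=3jRe_1$ for $j\le T$ and $E_j=0$ afterwards. Apply Lemma 6 with $\varrho=(3T+1)R+4\sqrt dK_0$. Let $k$ be large and $J=\lceil(2\beta+1)k\rceil$. For $\tau\in[0,\frac14]$, define entrywise
$$\Gamma(x)=\tau+\frac12+\frac{\Phi(x\dotplus E)}{8\varrho}\in(0,1)^{d\times t}.$$
Averaging over $\tau$ shows that, for some $\tau$, all entries are $J$-regular outside a subset of $\{t\le T\}$ of measure at most $C2^{-J}$.

*Input.* By (G2), different positions $j\le T$ give columns in disjoint compact sets. A bounded number of leading digits therefore determines $j$. The program forms $\Gamma(x)$, reads it, computes $j$, and gathers. On regular inputs, every token then knows $t$, its own position, and $J$ digits of every entry of $u=\Gamma(x)$.

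*The function to be stored.* For each permitted $t\le T$, put
$$F(u)=\frac12+\frac{\Theta(g(\Gamma^{-1}u))}{4K_0}.$$
Its entries lie in $[\frac18,\frac78]$. By (G2) and Lemma 6, $\Gamma^{-1}$ is smooth near $\Gamma(\mathcal X_t)$. After multiplication by a smooth cutoff equal to 1 on $\Gamma(\mathcal X_t)$, the function $F$ has Hölder norm at most $C$ on $\mathbb R^{dt}$.

Call a half-open dyadic cube *occupied* if it meets $\Gamma(\operatorname{supp}\mu\cap\mathcal X_t)$. At most $C2^{id_*}$ cubes of side $2^{-i}$ are occupied. For such a cube $I$ with corner $a_I$, take the Taylor polynomial of degree $\lceil\beta\rceil-1$ of $\xi\mapsto F(a_I+2^{-i}\xi)$ at $0$. Round its coefficients to multiples of $2^{-\lceil i\beta\rceil}$, and call the result $p_I$. Its error on the unit cube is $O(2^{-i\beta})$.

If $I'$ is a child of $I$ with offset $v\in\{0,1\}^{dt}$, then $p_I((\xi+v)/2)-p_{I'}(\xi)=O(2^{-i\beta})$ on the unit cube. By equivalence of norms, its coefficients obey the same bound. Hence $p_{I'}$ is obtained from $p_I$ by re-expanding, rounding, and making a correction described by $O(1)$ bits.

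*Tables.* Give each occupied cube a record of $O(1)$ bits, listing its occupied children and their corrections. Number the cubes on each level so that children appear in the order of their parents. Group the records $k$ at a time. With each group, store the number of its first child, which takes $O(k)$ bits. The table for level $i$ then has volume $O(2^{id_*}+k)$.

Given the number and polynomial of the level-$i$ cube containing $u$, one lookup and $k^{O(1)}$ gates give those of the next cube. After $k$ levels, evaluate the polynomial at the $J$-digit truncation of $u$. The result is within $C2^{-k\beta}$ of $F(u)$. Do this for each $t\le T$ and select the correct length and column. Clamp the result to $[0,1)$ and keep $J$ digits.

*Output.* Write these digits, clamp every register to $[0,1]$, and apply $z\mapsto4K_0(z-\frac12)$. The output norm is at most $2\sqrt dK_0\le\varrho/2$ on all inputs, including irregular ones and those longer than $T$. By Lemmas 4 and 5, the number of steps is at most
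$$k^{O(1)}+C\sum_{i\le k}(2^{id_*}+k)^{1/2}\le C2^{kd_*/2}.$$
Lemma 6 gives a network in $\mathcal S_L$ once $L\ge C2^{kd_*/2}$. It obeys the stated uniform bound, and its error is $O(2^{-k\beta})$ at almost every regular input. Irregular inputs contribute $O(2^{-J})=O(2^{-2k\beta})$ to the integral. Take the largest permitted $k$. ∎

It follows that, for every admissible $\rho$,
$$\inf_L\inf_{f\in\mathcal S_L}\mathcal E(f)=\mathcal E^*. \tag{5}$$
Indeed, if $\mathcal E(g)<\infty$, then $\|g\|<\infty$ and $\mathcal E(\pi_{K_0}g)\to\mathcal E(g)$ as $K_0\to\infty$. So we may assume $|g|\le K_0$. Choose $T$ with $\mu(t>T)$ small. On $\{t\le T\}$, approximate $g$ in $L^2(\mu)$ by a smooth, compactly supported function with the same bound. Apply Lemma 7 with $\beta=1$ and $d_*=dT$. The uniform bound in that lemma does not depend on $T$, so $\|f-g\|$ can be made arbitrarily small. By (1) and the triangle inequality, so can $|\mathcal E(f)-\mathcal E(g)|$.

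For the lower bounds, fix one permitted length, and let $\mathbf e$ be the matrix whose columns all equal $e_1$.

**Lemma 8 (Memorization).** *There is $a\in(0,1)$ such that the following holds for all large $L$. Let $2\le J\le L^{1/3}$ and $1\le A\le aL$. Let $\iota(u)$ be the integer formed by a prescribed subset of the first $J$ binary digits of $u$, and let $I$ be any set of integers in $[0,aL^2]$. Then some $f\in\mathcal S_L\cap\mathcal T_{L,2}$ satisfies*
$$\big|f(u\mathbf e)-A\,\mathbf 1_I(\iota(u))\,\mathbf e\big|\le2^{-aL}\qquad\text{for every $J$-regular }u .$$

*Proof.* Use $E=0$ and $\varrho=\max(R,2)$, so that $\Phi(ue_1)=ue_1$. Set registers $2,\dots,d$ to the regular value $\frac13$, and read the token. A table circuit of size $O(J)$, with one lookup of volume $O(aL^2)$, computes $\mathbf 1_I(\iota(u))$. Put this number in register 1, clamp it to $[0,1]$, and set the other registers to zero.

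The program has $O(J^2+\sqrt a\,L)$ steps. For small $a$ and large $L$, this is at most $m=\lceil a^{1/4}L\rceil$. Lemma 6 gives a HyT with at most $L/2$ blocks. Since $\Theta$ is the identity on the axis, this HyT approximates the program's output within $2^{-m}$. In particular, on all of $\mathcal X$ its columns lie within $2^{-m}$ of the segment $[0,1]e_1$.

Append $\lceil\log_2A\rceil$ blocks with updates $(\lambda-1)(z^1)_+e_1$, where $\lambda\in[1,2]$ in the first and $\lambda=2$ in the others. They multiply this segment exactly by $A$. By (G3), deviations that remain below 1 are amplified by at most $\prod_{j\le\lceil\log_2A\rceil}e^{C(1+2^j)}\le e^{CA}$. For small $a$ we have $e^{CaL}2^{-m}\le2^{-aL}$, which gives the claimed error. The state norms sum to at most $C+CA\le L$. ∎

### Proof of Theorems 1 and 2

**Sufficiency in Theorem 1(a), and Theorem 2.** Every fixed stable network belongs to $\mathcal F_n$ for large $n$. Apply the strong law to a sequence of networks approaching the infimum in (5). This gives $\limsup\mathcal E_n(f_n)\le\mathcal E^*$ almost surely.

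Since $\pi_M$ is 1-Lipschitz, $\mathcal E_n^{M_n}(f_n)\le\mathcal E_n(f_n)$. Lemma 3 then yields $\limsup\mathcal E^{M_n}(f_n)\le\mathcal E^*$ almost surely. Finally,
$$\sqrt{\mathcal E(\pi_{M_n}f_n)}\le\sqrt{\mathcal E^{M_n}(f_n)}+\big(\mathbb E\,\Delta(Y,\pi_{M_n}Y)^2\big)^{1/2},$$
and the last term tends to zero by dominated convergence.

**Necessity in Theorem 1(a).** If $M_n\le K$ along a subsequence, the constant label $(K+1)\mathbf e$ cannot be learned. So assume $M_n\to\infty$, and suppose $M_nL_n\ge\kappa\sqrt n$ along a subsequence, for some $\kappa>0$. Along it, $L_n\ge\sqrt\kappa\,n^{1/4}$.

Let $X=U\mathbf e$, with $U$ uniform on $[0,1)$, and let $Y=0$. Choose $Q=2^q\in[n,2n)$ and $J=3q$. Let $\iota(u)$ be the index of the dyadic cell of length $1/Q$ containing $u$. Put
$$N=\lfloor\min(aL_n^2,n)\rfloor,\qquad A=\min(M_n,aL_n)\ge aM_n .$$
Let $I$ consist of those of the first $N$ cells that contain no sample point.

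Define a rule as follows. For large $n$ in the subsequence, on samples of the form $(u_i\mathbf e,0)$ with all $u_i$ $J$-regular, return the network of Lemma 8. Its empirical risk is at most $4^{-aL_n}$. On all other samples, return a $1/n$-minimizer. This is a least-squares rule.

Under our distribution, all $U_i$ are regular with probability tending to one. Also $\mathbb E|I|=N(1-1/Q)^n\ge N/4$ and $|I|\le N$, so $|I|\ge N/8$ with probability at least $1/7$. Regular points fill at least half of each cell. On those in the cells of $I$, every truncated output column has norm at least $A/2$. Thus, with probability at least $1/7-o(1)$,
$$\mathcal E(\pi_{M_n}f_n)\ge\frac{A^2}4\cdot\frac N{16Q}\ge\frac1C\,M_n^2\min\Big(\frac{L_n^2}n,1\Big)\ge\frac{\min(\kappa^2,1)}C .$$
Since $\mathcal E^*=0$, the rule is not consistent.

**Theorem 1(b).** Fix $\kappa>0$ with $L_n\ge\kappa\sqrt n$ infinitely often. We construct a subsequence $(n_k)$ of these indices and a random number $U$. Each binary digit of $U$ is either fixed or *free*, and the free digits are independent fair bits. Write $q_k=\lceil\log_2n_k\rceil$ and $q_0=0$.

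Suppose that $p_{k-1}$ digits have been specified, $q_{k-1}$ of them free, starting from $p_0=0$. Choose $n_k$ with $q_k>p_{k-1}+1$. Make the next $q_k-q_{k-1}$ digits free. They end at a position $J_k\le2q_k$. Continue with the fixed digits $0,1,0,\dots,0$ up to a position $p_k\ge J_k+2$.

Choose $p_k$ so large that, for every $f\in\mathcal F_{n_k}$, the map $u\mapsto f(u\mathbf e)$ varies by at most $1/k$ on intervals of length $2^{-p_k}$. This is possible because the parameters range over a bounded set.

At stage $k$, the support of $U$ splits into $Q=2^{q_k}$ clusters of equal mass and diameter at most $2^{-p_k}$. All its points are $J_k$-regular. The cluster is indexed by the first $q_k$ free digits.

Let $X=U\mathbf e$, and let $Y=\pm\mathbf e$ with an independent fair sign. By (1),
$$\mathcal E^*=1,\qquad\mathcal E(g)\ge1+\|g\|^2. \tag{6}$$

Put $n=n_k$ and $N=\lfloor\min(a\kappa^2,1)\,n\rfloor$. Let $I$ consist of those of the first $N$ clusters that contain exactly one sample point, with label $+\mathbf e$. Then
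$$\mathbb E|I|=N\frac n{2Q}\Big(1-\frac1Q\Big)^{n-1}\ge\frac N{4e}.$$
Changing one observation changes $|I|$ by at most 2. By the bounded-differences inequality, $|I|\ge N/12$ with probability tending to one.

Lemma 8 with $A=1$ gives a member of $\mathcal F_n$ with empirical risk $1-|I|/n+o(1)$. So there is a fixed $\gamma>0$ such that every least-squares rule has $\mathcal E_n(f_n)\le1-2\gamma$ with probability tending to one.

Let $g=\pi_{M_n}f_n$ and $G(u)=\Delta(g(u\mathbf e),0)$. Since $M_n\ge1$, truncation does not increase the empirical risk. Also $\Delta(g(X),Y)^2\ge1-2G(U)$. Hence $\frac1n\sum_iG(U_i)\ge\gamma$ with probability tending to one.

Let $m_j$ be the number of sample points in cluster $j$, and $G_j$ the infimum of $G$ there. The function $G$ varies by at most $1/k$ on a cluster. By Cauchy–Schwarz,
$$\gamma-\frac1k\le\frac1n\sum_jm_jG_j\le\Big(\frac Q{n^2}\sum_jm_j^2\Big)^{1/2}\|g\| .$$
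The quantity in parentheses has mean at most $Q/n+1\le3$. It is therefore at most 12 with probability at least $3/4$. By (6), $\mathcal E(g)-\mathcal E^*\ge\gamma^2/48$ with probability at least $3/4-o(1)$ along $(n_k)$. The distribution does not depend on the rule or on the levels.

**Theorem 1(c).** Statement 3 implies statement 2 by part (a), with
$$M_n=\max\big\{1,\min\{L_n,(\sqrt n/L_n)^{1/2}\}\big\}.$$
Statement 2 implies statement 1. If statement 1 holds, part (b) forces $L_n=o(\sqrt n)$. Outputs are bounded by $L_n$, so learning all constant labels forces $L_n\to\infty$. ∎

### Proof of Theorem 3

Constants here may depend on $M$. Because $\pi_M$ is a projection, $|f_\rho|\le M$. For $|g|\le M$, put
$$\xi_g=\Delta(g(X),Y)^2-\Delta(f_\rho(X),Y)^2 .$$
Then
$$\|g-f_\rho\|^2\le\mathbb E\xi_g\le C\|g-f_\rho\|^2 .$$
The first bound follows from (1) and the variance inequality in nonpositive curvature [27]. That inequality states that $\mathbb E\delta(z,V)^2-\mathbb E\delta(b,V)^2\ge\delta(z,b)^2$ when $b$ is the barycenter of $V$. The second bound is Taylor's theorem: $\delta^2$ is smooth, and the conditional risk has zero gradient at its minimizer.

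By (1), $|\xi_g|\le C$ and $\mathbb E\xi_g^2\le C\|g-f_\rho\|^2\le C\,\mathbb E\xi_g$. Bernstein's inequality gives
$$\mathbb P\big(\mathbb E\xi_g>2\mathbb E_n\xi_g+Cu/n\big)\le e^{-u}.$$
Take a union bound over the $1/n$-nets of Lemma 1 for all $L$. With probability at least $1-e^{-u}$, simultaneously for all $L$ and all $f\in\mathcal S_L$,
$$\mathbb E\xi_{\pi_Mf}\le2\,\mathbb E_n\xi_{\pi_Mf}+C_1\frac{L(L+\log n)+u}n .$$
Set $\zeta=C_1/2$. Compare $(\hat L,\hat f)$ with any fixed pair $(L,f)$, and integrate over $u$. Since $\|\pi_Mf-f_\rho\|\le\|f-f_\rho\|$, we obtain
$$\mathbb E\,\mathcal E(\pi_M\hat f)-\mathcal E^*\le C\inf_L\Big\{\inf_{f\in\mathcal S_L}\|f-f_\rho\|^2+\frac{L(L+\log n)}n\Big\}.$$
By Lemma 7, the inner infimum is $O(L^{-4\beta/d_*})$. Choose $L\asymp n^{d_*/(4\beta+2d_*)}$. Then $\log n=O(L)$, and both terms are $O(n^{-2\beta/(2\beta+d_*)})$. ∎

## VI. Conclusion and Future Works

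**Conclusion.** For stable Euclidean and hyperbolic Transformers, depth $\sqrt n$ separates the regime where all suitably truncated least-squares rules are universally consistent from the regime where none is. The threshold is the same for both losses and for all sequence lengths. Networks with a single head and a single hidden neuron per block attain both this threshold and the exact minimax rate.

**Future Works.** The exact threshold is proved for $\mathcal S_L$. For unrestricted weights, Theorem 2 reaches depth about $n^{1/4}$, while the necessity argument of Theorem 1(a) still produces an inconsistent rule at depth of order $n^{1/2}$. We do not close this gap, which reflects the quartic capacity bound for networks containing exponentials. The constants in Theorem 3 depend on the maximal length. Our results concern minimizers of the empirical risk, and do not show that gradient methods find them.
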